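\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Greedy Sensor Scheduling for Online Tracking\\ of Identical Gauss--Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent that tracks $n$ independent, statistically identical scalar Gauss--Markov processes with one noisy measurement per time step, and that pays the cumulative mean squared error. The greedy policy measures the process with the largest variance. Its optimality for two processes goes back to Howard, Suvorova, La Scala and Moran, but the index methods used for more processes do not decide whether it is optimal over a finite horizon. We answer this question for random walks and for stable processes. Without a condition on the priors, the greedy policy is suboptimal already for three processes and three time steps. Our main result shows that it is exactly optimal, for every $n$ and every horizon, once the prior variances reach an explicit threshold. Stationary priors always meet this condition. For random walks with process noise variance $q$ and unit measurement noise, the threshold is $\max\{nq,\sqrt{nq}\}$, and we show that this is tight up to a constant factor when $nq$ is small. Below the threshold, an optimal policy needs to depart from the greedy one only during an initial period whose length does not depend on the horizon.
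\end{abstract}

\section{Introduction}
This paper concerns an agent that tracks $n$ independent Gaussian random walks, or $n$ stable first-order autoregressions, and that can take a noisy measurement of only one of them at each time step. The processes have the same dynamics and the same measurement noise. At every step the agent reports an estimate of each process and pays the total squared error. We ask whether it is optimal always to measure the process whose variance is currently largest.

The problem comes from multitarget tracking. Whittle \cite{whittle} motivated restless bandits with aircraft that keep track of moving submarines, and the model above is the basic symmetric version of that task with one sensor. It also describes a radar that can point its beam at one target at a time \cite{howard,lascala,ninovillar}.

The usual approach relaxes the constraint of one measurement per step and derives an index for each process \cite{whittle,ninovillar,dance}. This gives a practical policy and a bound on the optimal loss, but it does not show that the policy is optimal for a given number of processes and a given horizon. Such a result has been available for two identical processes \cite{howard,lascala} for twenty years. For three or more, we know of neither a proof nor a counterexample.

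Our starting point is the analysis by Satsangi \cite{satsangi} of the static problem, in which the hidden quantities never move. There the cumulative loss is rewritten as a sum of variance reductions weighted by the remaining time, and an exchange of two actions brings any policy closer to the greedy one at no cost. The exchange works because the two policies reach the same state once both actions have been taken. When the processes move, the order of measurements matters, and an exchange perturbs all later losses. We control this perturbation by concavity and by choosing among three different exchanges. The paper makes the following contributions.
\begin{itemize}
\item We extend the reward formulation of \cite{satsangi} to moving processes and bound the future cost of a change in variance (Theorem~\ref{th:reward}).
\item We show by example that the greedy policy can fail for three processes. We then prove that it is optimal for every $n$ and every horizon when the prior variances are at least an explicit threshold (Theorem~\ref{th:greedy}).
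\item For smaller prior variances, we show that some optimal policy is greedy after a bounded number of steps, and that the excess loss of the greedy policy is bounded uniformly in the horizon (Theorem~\ref{th:burnin}).
\item For slowly moving random walks, we show that the threshold has the right order (Theorem~\ref{th:sharp}).
\end{itemize}

\section{Related Work}
Finite-horizon scheduling of scalar Gauss--Markov processes was studied by Howard, Suvorova and Moran \cite{howard} and by La Scala and Moran \cite{lascala}, to whom the result for two identical processes is due. Our proofs do not use that result. Ni\~no-Mora and Villar \cite{ninovillar} computed Whittle indices for the problem, and Dance and Silander \cite{dance} proved that it is indexable, by showing that a threshold policy is optimal for a single process with a price on measurements. See \cite{ninoreview,ninothreshold} for a survey and for later work on indexability. Le Ny, Feron and Dahleh \cite{leny} treat the long-run average loss in continuous time, where the sensor can switch arbitrarily fast. We keep the hard constraint in discrete time and ask for the exact minimum at every horizon.

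Exact optimality of greedy policies is known in some other symmetric restless bandits. Ahmad et al.\ \cite{ahmad} prove it for positively correlated two-state channels, using backward induction and an interchange of actions. Kadota et al.\ \cite{kadota} prove it for the age of information in symmetric networks. In both models a successful observation erases the past of the observed arm. A noisy measurement does not, so our state depends on the whole measurement history.

For general linear systems, Vitus et al.\ \cite{vitus} use the monotonicity and concavity of the Riccati map to discard schedules that are dominated by a mixture of other schedules. We use the same two properties, and the first case of our exchange lemma is a domination argument of this kind.

Closest in method is \cite{satsangi}, from which we take the conversion of losses into rewards and the two basic modifications of a policy, replacing an action and swapping two actions. The static result there is related to classical marginal allocation \cite{fox}. It allows arms with different noise levels, whereas our arms are identical but move.

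\section{Background}
We recall the variance recursion of the scalar Kalman filter and record the identities used in the proofs.

\paragraph{Measurement.} Measuring a Gaussian variable of variance $x$ with independent noise of variance $1$ leaves the variance $M(x)$, a reduction of $G(x)$, where
\[
M(x)=\frac{x}{1+x},\qquad G(x)=x-M(x)=\frac{x^2}{1+x}.
\]
In terms of the precision $N=1/x$, a measurement adds $1$ to $N$, and $G(x)=\frac{1}{N(N+1)}$ is the greedy index of \cite{satsangi}. We have
\begin{equation}\label{eq:diff}
M(x)-M(y)=\frac{x-y}{(1+x)(1+y)},\qquad G(x)-G(y)=\frac{(x-y)(x+y+xy)}{(1+x)(1+y)}.
\end{equation}

\paragraph{Drift.} Fix $0<r\le1$ and $q>0$. Multiplying the variable by $\pm\sqrt r$ and adding independent noise of variance $q$ turns the variance $x$ into $D(x)$, an increase of $\delta(x)$, where
\[
D(x)=rx+q,\qquad \delta(x)=D(x)-x=q-(1-r)x.
\]
Both $M$ and $D$ are strictly increasing and concave. We call $x>0$ \emph{admissible} if $\delta(x)\ge0$. For a random walk ($r=1$) every $x>0$ is admissible. For $r<1$, admissibility says that $x$ is at most the stationary variance $q/(1-r)$. Both maps preserve admissibility, since $M(x)<x$ and $\delta(D(x))=r\delta(x)$.

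\paragraph{Order of the two operations.} Let $e(x)=D(M(x))-M(D(x))$ be the extra variance left by measuring one step earlier. Substituting $x=1/N$ gives
\begin{equation}\label{eq:e}
e(x)=\frac{E(N)}{(N+1)(N+r+qN)},\qquad E(N)=(r+qN)(r+qN+q)-r.
\end{equation}
If $x$ is admissible, then $r+qN=D(x)/x\ge1$, so $e(x)>0$. Applying this $k$ times,
\begin{equation}\label{eq:commute}
M(D^k(x))<D^k(M(x))\qquad\text{for admissible $x$ and $k\ge1$.}
\end{equation}

\section{Problem Setting}
We write $[k]=\{1,\dots,k\}$ and $S_k=1+r+\dots+r^{k-1}$. There are $n\ge2$ processes, also called \emph{arms}. Their initial values $\theta_{a,1}$ are independent Gaussians with known means and known admissible variances $x_{a,1}$, which we call the \emph{priors}. At each time step $t\in[h]$:
\begin{enumerate}
\item the agent selects an arm $a_t\in[n]$ and observes $\theta_{a_t,t}$ with additive Gaussian noise of variance $1$;
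\item the agent reports the posterior means $\hat\theta_{a,t}$ and pays $\sum_{a\in[n]}(\theta_{a,t}-\hat\theta_{a,t})^2$;
\item every arm moves to $\theta_{a,t+1}=\phi\,\theta_{a,t}+\omega_{a,t}$, where $\phi^2=r$ and $\omega_{a,t}\sim\mathcal N(0,q)$.
\end{enumerate}
All noise variables are independent. Taking the measurement variance to be $1$ only fixes the units.

Let $x_{a,t}$ and $z_{a,t}$ be the conditional variances of $\theta_{a,t}$ before and after the measurement at time $t$. Then
\[
z_{a,t}=\begin{cases}M(x_{a,t})&\text{if }a=a_t,\\ x_{a,t}&\text{otherwise,}\end{cases}\qquad x_{a,t+1}=D(z_{a,t}).
\]
The expected loss of an action sequence $\pi=\langle a_1,\dots,a_h\rangle$ is therefore
\[
L(\pi)=\sum_{t\in[h]}\sum_{a\in[n]}z_{a,t}.
\]
The variances depend on the history only through the actions. Hence the expected loss of an adaptive or randomized policy is an average of values $L(\pi)$, and a sequence that minimizes $L$ is optimal among all policies. From now on a policy is an action sequence.

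An action $a_t$ is \emph{greedy} if it maximizes $x_{a,t}$ over $a$, and $\pi^g$ denotes a policy all of whose actions are greedy. Ties may be broken arbitrarily, since the multiset of variances does not depend on how they are broken.

\section{From Losses to Rewards and Marginal Costs}
We first express the loss through the variance reductions that a policy collects. We also need to know how much a change in one variance costs over the rest of the horizon.

For a policy $\pi$, let $C_{a,t}(z)$ be the loss over times $t,\dots,h$ of one process that has variance $z$ after the measurement at time $t$ and is thereafter measured exactly when $\pi$ selects $a$. Define the \emph{marginal cost} of arm $a$ at time $t$ by
\begin{equation}\label{eq:c}
c_{a,t}=\sum_{s=t}^{h}r^{s-t}\prod_{\substack{t<\tau\le s\\ a_\tau=a}}\frac{1}{(1+x_{a,\tau})^2},
\end{equation}
with the variances computed along $\pi$.

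\begin{theorem}\label{th:reward}
Let $L_0$ be the loss when no measurement is ever taken. For every policy $\pi$,
\begin{equation}\label{eq:reward}
L(\pi)=L_0-\sum_{t\in[h]}S_{h-t+1}\,G(x_{a_t,t}).
\end{equation}
Moreover, for every arm $a$, time $t$ and $z\ge0$,
\begin{equation}\label{eq:tangent}
C_{a,t}(z)\le C_{a,t}(z_{a,t})+c_{a,t}\,(z-z_{a,t}).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: rewards.} The measurement at time $t$ lowers the total variance by $G(x_{a_t,t})$. The drift maps a total variance $X$ to $rX+nq$. So this measurement contributes $-r^{s-t}G(x_{a_t,t})$ to the loss at each time $s\ge t$. Summing over $s$ and $t$ gives Equation~\eqref{eq:reward}.

\emph{Step 2: marginal costs.} Each term of $C_{a,t}$ is a composition of copies of $M$ and $D$, so $C_{a,t}$ is concave. Since $D'=r$ and $M'(x)=(1+x)^{-2}$, the chain rule gives $C_{a,t}'(z_{a,t})=c_{a,t}$. A concave function lies below its tangent, which is Equation~\eqref{eq:tangent}.
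\end{proof}

Equation~\eqref{eq:reward} assigns the reward $S_{h-t+1}G(x_{a,t})$ to arm $a$ at time $t$. The first factor is common to all arms and $G$ is increasing, so the greedy action is the one with the largest reward.

\section{Optimality of the Greedy Policy}
Unlike in the static problem, maximizing the immediate reward is not always optimal. As a counterexample, take $n=h=3$, $r=1$, $q=\frac15$, and the priors $\frac29,\frac15,\frac15$. Since $M(\frac29)=\frac2{11}<\frac15$, the sequence $\langle1,2,3\rangle$ is greedy. The sequence $\langle2,1,3\rangle$ has the same third reward. By Equations~\eqref{eq:diff} and~\eqref{eq:reward}, its loss is smaller by
\[
2\Big(G(\tfrac29+\tfrac15)-G(\tfrac25)\Big)-3\Big(G(\tfrac29)-G(\tfrac15)\Big)=\frac1{45}\Big(\frac{223}{224}-\frac{21}{22}\Big)>0.
\]

In this example the agent starts with more precise knowledge than one sensor can maintain. We now show that some unusually precise prior is necessary for such a failure. For $k\ge1$, let $u_k$ be the positive root of $u^2=k\,\delta(u)$, and define the threshold
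\begin{equation}\label{eq:xi}
\xi=\max\big\{qS_n,\ \min\{1,u_n\}\big\}.
\end{equation}
For random walks, $u_k=\sqrt{kq}$ and $\xi=\max\{nq,\sqrt{nq}\}$.

\begin{theorem}\label{th:greedy}
If $x_{a,1}\ge\xi$ for every arm $a$, then the greedy policy $\pi^g$ minimizes $L(\pi)$ for every horizon $h$.
\end{theorem}

The proof works backwards in time and uses an exchange lemma to remove the last action that is not greedy. Two preliminary lemmas supply what the exchange needs. The first shows that no policy can make the variances too small. Call a time step $t$ \emph{regular} under a policy if
\[
\max_{a}x_{a,t}\ge\xi\qquad\text{and}\qquad\min_a x_{a,t}\ge u_1 .
\]
Let $w_k=1+k/u_k$ and $T_0=\max\{n,\lceil w_n\ln w_n\rceil\}$.

\begin{lemma}\label{lem:regular}
Under every policy, every time step $t>T_0$ is regular. If all priors are at least $\xi$, then under every policy every time step is regular.
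\end{lemma}
\begin{proof}
\emph{Step 1: some arm has been waiting.} If $t>n$, some arm $a$ is not selected at any of the times $t-n+1,\dots,t-1$. For this arm, $x_{a,t}=D^n(z_{a,t-n})\ge D^n(0)=qS_n$.

\emph{Step 2: a recursion for the variances.} Define the increasing functions
\[
\Phi_k(x)=D\Big(\frac{kx}{k+x}\Big)=x+\delta(x)-\frac{rx^2}{k+x}.
\]
Each arm satisfies $x_{a,t+1}\ge\Phi_1(x_{a,t})$. Let $\bar x_t$ be the harmonic mean of $x_{1,t},\dots,x_{n,t}$. A measurement raises the average precision by $1/n$, and the drift acts on precisions by the concave map $N\mapsto N/(r+qN)$. By Jensen's inequality, $\bar x_{t+1}\ge\Phi_n(\bar x_t)$.

\emph{Step 3: solve the recursion.} Let $v_k=w_ku_k^2/k=u_k+u_k^2/k$. For $0<x\le u_k$,
\[
\Phi_k(x)\ge x+\frac{u_k^2}{k}-\frac{x\,u_k}{k+u_k}=x+\frac{v_k-x}{w_k}>x.
\]
Consider a positive sequence with $y_{t+1}\ge\Phi_k(y_t)$. Once it is at least some level $\ell\le u_k$, it stays at least $\ell$. While it is below $u_k$, we have $v_k-y_{t+1}\le(1-1/w_k)(v_k-y_t)$. Since $v_k-u_k=v_k/w_k$, the sequence reaches $u_k$ within $\lceil w_k\ln w_k\rceil$ steps.

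\emph{Step 4: conclude.} The root $u_k$ increases with $k$, and so does $k/u_k=u_k/\delta(u_k)$. Thus $w_1\le w_n$. For $t>T_0$ we obtain $\min_ax_{a,t}\ge u_1$ and $\max_ax_{a,t}\ge\bar x_t\ge u_n$. Together with Step~1 this proves the first claim.

For the second, note that $\xi\ge u_1$. This is clear if $u_1\le1$, and otherwise $\xi\ge q\ge u_1^2>u_1$. By Step~3, all variances $x_{a,t}$ stay at least $u_1$, and $\bar x_t$ stays at least $\min\{1,u_n\}$. With Step~1, every $t>n$ is regular. If $t\le n$, some arm has not yet been selected, and by admissibility its variance is still at least $\xi$.
\end{proof}

The second lemma bounds the marginal cost of an arm that has just been selected greedily. Let
\[
\lambda=\frac1{(1+\xi)^2},\qquad \bar c=\frac{S_n}{1-r^n\lambda}.
\]

\begin{lemma}\label{lem:revisit}
Suppose that $\pi$ is greedy at times $t,\dots,h$. Then, at each of these times, the arms already selected at time $t$ or later are strictly ordered by variance, with the less recently selected arms having the larger variances. If the times $t,\dots,h$ are also regular, then $c_{a_t,t}\le\bar c$.
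\end{lemma}
\begin{proof}
Suppose that arm $i$ is selected at time $s\ge t$, that another arm $j$ is selected at time $s+k$, and that $i$ is not selected in between. Since $x_{j,s}\le x_{i,s}$, Equation~\eqref{eq:commute} gives
\[
z_{j,s+k}\le M(D^k(x_{i,s}))<D^k(M(x_{i,s}))=z_{i,s+k}.
\]
Arm $j$ then stays strictly below arm $i$ until $i$ is selected again. This proves the first claim.

It follows that, after each selection of $a_t$, every other arm is selected at most once before $a_t$ is selected again. So $a_t$ is selected at least $\lfloor k/n\rfloor$ times among $t+1,\dots,t+k$ whenever $t+k\le h$. By regularity, its variance is at least $\xi$ at each selection. Equation~\eqref{eq:c} gives $c_{a_t,t}\le\sum_{k\ge0}r^k\lambda^{\lfloor k/n\rfloor}=\bar c$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Suppose that $\pi$ is greedy at times $t+1,\dots,h$ but not at time $t$, and that the times $t,\dots,h$ are regular under $\pi$. Then there is a policy $\pi'$ that agrees with $\pi$ before time $t$, is greedy at time $t$, and satisfies $L(\pi')\le L(\pi)$.
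\end{lemma}
\begin{proof}
If $t=h$, replace the last action by a greedy one and use Equation~\eqref{eq:reward}. Otherwise let $j=a_t$ and $i=a_{t+1}$. The arms of largest variance at time $t$ are not selected then, so they are exactly the arms of largest variance at time $t+1$. Hence $i$ is a greedy action at time $t$. Write
\[
x=x_{i,t}\ge\xi,\qquad y=x_{j,t}\in[u_1,x),\qquad c_i=c_{i,t+1},\qquad c_j=c_{j,t+1}.
\]
Under $\pi$, we have $z_{i,t+1}=M(D(x))$ and $z_{j,t+1}=D(M(y))$. We consider three modifications of $\pi$.
\begin{itemize}
\item \emph{Replace:} select $i$ at both times $t$ and $t+1$. This lowers $z_{i,t+1}$ by $\alpha=M(D(x))-M(D(M(x)))$ and raises $z_{j,t+1}$ by $\beta=rG(y)$.
\item \emph{Swap:} select $i$ at time $t$ and $j$ at time $t+1$. This raises $z_{i,t+1}$ by $e(x)$ and lowers $z_{j,t+1}$ by $e(y)$.
\item \emph{Swap and relabel:} swap as above, and also interchange $i$ and $j$ in all actions after time $t+1$.
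\end{itemize}
Each modification is greedy at time $t$, lowers the loss at that time by $g=G(x)-G(y)>0$, and leaves the other arms unchanged. By Equation~\eqref{eq:tangent}, the changes in total loss satisfy
\begin{align}
\Delta_{\mathrm{replace}}&\le-g-c_i\alpha+c_j\beta,\label{eq:replace}\\
\Delta_{\mathrm{swap}}&\le-g+c_i\,e(x)-c_j\,e(y),\label{eq:swap}\\
\Delta_{\mathrm{relabel}}&\le-g+c_j\big(D(M(x))-D(M(y))\big)-c_i\big(M(D(x))-M(D(y))\big).\label{eq:relabel}
\end{align}
We show that one of them is nonpositive. Let $N=1/x$ and $K=1/y$.

\medskip
\emph{Case 1: $K\ge N+2$.} We claim that
\begin{equation}\label{eq:far}
e(x)/\alpha\le e(y)/\beta .
\end{equation}
This suffices. If $c_j\beta\le c_i\alpha$, then $\Delta_{\mathrm{replace}}<0$ by Equation~\eqref{eq:replace}. Otherwise $c_je(y)\ge c_j\beta\,e(x)/\alpha>c_ie(x)$, and $\Delta_{\mathrm{swap}}<0$ by Equation~\eqref{eq:swap}.

To prove the claim, put $A=r+q(N+1)$ and $B=r+q(N+2)$. By Equation~\eqref{eq:diff},
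\[
\alpha=\frac{r}{(N+r+qN)(N+1+A)},\qquad\beta=\frac{r}{K(K+1)}.
\]
Since $E$ is increasing and $E(N)>0$, Equation~\eqref{eq:e} gives
\[
\frac{r\,e(x)}{\alpha}=E(N)\Big(1+\frac{A}{N+1}\Big),\qquad
\frac{r\,e(y)}{\beta}=\frac{E(K)}{1+q+r/K}\ge\frac{E(N+2)}{1+B/(N+2)}.
\]
Also $E(N+2)-E(N)=B(B+q)-(A-q)A=2q(A+B)$. It is therefore enough to show that
\begin{equation}\label{eq:far2}
E(N)\bigg[\Big(1+\frac A{N+1}\Big)\Big(1+\frac B{N+2}\Big)-1\bigg]\le2q(A+B).
\end{equation}
From $y\ge u_1$ we get $\delta(y)\le y^2$, that is, $r+qK\le1+1/K$. With the admissibility of $x$, this gives $1\le A\le B\le1+\frac1{N+2}$. Hence the bracket in Equation~\eqref{eq:far2} is
\[
\frac{(A+B)(N+2)+B(A-1)}{(N+1)(N+2)}\le\frac{A+B}{N+1}\Big(1+\frac1{(N+2)^2}\Big).
\]
Since $r\le1$, we also have
\[
E(N)=(r+qN-1)A+q(N+1)\le q\Big(2N+1+\frac N{N+2}\Big)\le2q(N+1)\Big(1-\frac1{(N+2)^2}\Big).
\]
Multiplying the last two bounds proves Equation~\eqref{eq:far2}, and hence Equation~\eqref{eq:far}.

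\medskip
\emph{Case 2: $K<N+2$.} If $c_i\le c_j$, we swap. If $c_i>c_j$, we swap and relabel. In either case, Equations~\eqref{eq:swap} and~\eqref{eq:relabel} show that the change in loss is at most
\[
-g+\min\{c_i,c_j\}\,\big(e(x)-e(y)\big).
\]
Lemma~\ref{lem:revisit}, applied at time $t+1$, gives $c_i\le\bar c$. So it is enough to show that
\begin{equation}\label{eq:near}
\frac{e(x)-e(y)}{g}\le\frac1{\bar c}=\frac{1-\lambda}{S_n}+\lambda(1-r).
\end{equation}
By Equation~\eqref{eq:diff}, and since $1-bb'\le(1-b)+(1-b')$ for $b,b'\in[0,1]$,
\begin{align*}
\frac{e(x)-e(y)}g&=\frac{r}{x+y+xy}\bigg(1-\frac{(1+x)(1+y)}{(1+D(x))(1+D(y))}\bigg)\\
&\le\frac1{x+y+xy}\bigg(\frac{\delta(x)}{1+x}+\frac{\delta(y)}{1+y}\bigg)=:H(x,y).
\end{align*}
The function $H$ is nonincreasing in each admissible argument. In the present case $x\ge\xi$ and $y>\frac{x}{1+2x}\ge\zeta$, where $\zeta=\frac{\xi}{1+2\xi}$. So it remains to show that $H(\xi,\zeta)\le1/\bar c$. Put
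\[
R=\frac1{\xi+\zeta+\xi\zeta}\Big(\frac1{1+\xi}+\frac1{1+\zeta}\Big).
\]
Substituting for $\zeta$ and $\lambda$ gives $\xi^2R/(1-\lambda)=U/W$, where
\[
U=2(1+3\xi+\xi^2)(1+2\xi)(1+\xi),\qquad W=(1+3\xi)(2+3\xi)(2+\xi).
\]
Expanding these products,
\[
W-U=(1-\xi)(2+10\xi+13\xi^2+4\xi^3),\qquad \xi W-U=(\xi-1)(2+10\xi+14\xi^2+5\xi^3).
\]
Thus $U/W\le\max\{1,\xi\}$, that is,
\begin{equation}\label{eq:R}
\min\{\xi,\xi^2\}\,R\le1-\lambda .
\end{equation}

Suppose first that $\xi\ge1$. Since $\delta(\cdot)\le q\le\xi/S_n$, Equation~\eqref{eq:R} gives $H(\xi,\zeta)\le qR\le(1-\lambda)/S_n$, which proves Equation~\eqref{eq:near}.

Suppose now that $\xi<1$. Then $\xi\ge u_n$ by Equation~\eqref{eq:xi}, so $\delta(\xi)\le\xi^2/n$. Using $\delta(\zeta)=\delta(\xi)+(1-r)(\xi-\zeta)$ and Equation~\eqref{eq:R},
\[
H(\xi,\zeta)=\delta(\xi)R+(1-r)\frac{2\xi+4\xi^2}{2+9\xi+9\xi^2}\le\frac{1-\lambda}{n}+\frac{1-r}{3}.
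\]
On the other hand, $S_k\ge kS_n/n$ for $k\le n$, so
\[
\frac1{S_n}-\frac1n=\frac{1-r}{nS_n}\sum_{k=1}^{n-1}S_k\ge(1-r)\frac{n-1}{2n}\ge\frac{1-r}4 .
\]
Since $\lambda\ge\frac14$, it follows that
\[
\frac1{\bar c}\ge\frac{1-\lambda}n+(1-r)\Big(\frac{1-\lambda}4+\lambda\Big)\ge\frac{1-\lambda}n+\frac7{16}(1-r)\ge H(\xi,\zeta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:greedy}]
We prove the following statement by backward induction on $t$.
\begin{quote}
$(\ast)$ If the times $t,\dots,h$ are regular under every policy, then replacing the actions of any policy at these times by greedy actions does not increase its loss.
\end{quote}
For $t=h+1$ there is nothing to prove. For $t\le h$, the induction hypothesis allows us to make the policy greedy from time $t+1$ on. If its action at time $t$ is not greedy, we apply Lemma~\ref{lem:exchange} and then apply the induction hypothesis to the resulting policy. None of these changes increases the loss or alters an action before time $t$. This proves $(\ast)$. By Lemma~\ref{lem:regular}, the theorem is the case $t=1$.
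\end{proof}

\begin{remark}
For $r<1$, both $qS_n$ and $u_n$ are smaller than the stationary variance $q/(1-r)$. Theorem~\ref{th:greedy} therefore applies to processes started from their stationary distribution, whatever the values of $n$, $r$ and $q$. With equal priors, the greedy policy selects every arm once and then repeats that order, by Lemma~\ref{lem:revisit}. So round robin is optimal at every horizon for independent, identically distributed stationary Gauss--Markov processes.
\end{remark}

\begin{remark}
For random walks, the threshold tends to $0$ with $q$, in agreement with the static result of \cite{satsangi}. If $nq\le1$, then $\xi\le1$, so the condition holds whenever the initial knowledge of each arm is worth at most one measurement.
\end{remark}

\section{Precise Priors and the Size of the Threshold}
We now consider priors below the threshold. By Lemma~\ref{lem:regular}, no policy can maintain such precision, and this confines the need for planning to the first $T_0$ steps. For random walks, $w_n=1+\sqrt{n/q}$ in the definition of $T_0$.

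\begin{theorem}\label{th:burnin}
For all admissible priors and every horizon, some optimal policy is greedy at all times $t>T_0$. Moreover, $L(\pi^g)-\min_\pi L(\pi)$ is bounded by a constant that does not depend on $h$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:regular} and statement $(\ast)$ with $t=T_0+1$. Let $\pi^*$ be such a policy. Under any policy, all variances up to time $T_0$ are at most $X=\max_ax_{a,1}+qT_0$, so we may assume that $h>T_0$. Let $\pi'$ consist of the first $T_0$ actions of $\pi^g$ followed by the remaining actions of $\pi^*$. By $(\ast)$ and Equation~\eqref{eq:tangent},
\[
L(\pi^g)\le L(\pi')\le L(\pi^*)+nXT_0+X\sum_{a\in[n]}c_{a,T_0},
\]
where the marginal costs are those of $\pi^*$.

If $r<1$, each marginal cost is at most $1/(1-r)$. If $r=1$, an arm that has waited $\lceil1/q\rceil$ steps has variance at least $1$, while an arm that has just been measured has variance below $1$. From then on, every other arm is selected at most once before the waiting arm. So after time $T_0$ each arm is selected within $\lceil1/q\rceil+n$ steps, unless the horizon ends first. Lemma~\ref{lem:revisit} then gives $c_{a,T_0}\le\lceil1/q\rceil+n+\bar c$.
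\end{proof}

In the three-arm counterexample the priors are of order $q$, which is far below $\sqrt{nq}$ when $q$ is small. The next result shows that the square root is nevertheless the correct scale.

\begin{theorem}\label{th:sharp}
Let $r=1$, $n\ge3$ and $nq\le1/400$, so that $\xi=\sqrt{nq}$. There are a horizon and priors, all at least $\xi/2000$, for which the greedy policy is not optimal.
\end{theorem}
\begin{proof}
Put
\[
k=\lceil n/2\rceil,\qquad J=\Big\lfloor\frac1{20\sqrt{nq}}\Big\rfloor,\qquad h=J(k+n),\qquad Q=Jnq,\qquad x=\frac Q{24}.
\]
Then $2\le k\le2n/3$, $J\ge1$, $JQ\le1/400$ and $Q\ge\xi/40$. A process whose prior is at most $2x+q$ has variance at most $2x+hq\le2Q$ throughout the horizon.

\emph{Step 1: the priors.} Give arms $2,\dots,k$ the prior $x$, and give arm $1$ a prior $x'\in(x,2x)$ with $M(x')<x$. Call $x_{a,t}-(t-1)q$ the \emph{level} of arm $a$. The level drops by $G(x_{a,t})$ when $a$ is selected and is otherwise constant.

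Run the greedy policy on these $k$ arms alone for $(J+1)k$ steps. It selects $1,\dots,k$ and then repeats this order, by the first claim of Lemma~\ref{lem:revisit}. Let $y^+$ and $y^-$ be the levels of arms $k$ and $1$ just before the last selection. The same claim gives $y^-<y^+$. Since $G(s)\le s^2$,
\[
y^-\ge x-(J+1)(2Q)^2\ge Q\Big(\frac1{24}-8JQ\Big)\ge\frac Q{50}\ge\frac{\xi}{2000}.
\]
Give arms $k+1,\dots,n$ a common prior $y\in(y^-,y^+)$.

\emph{Step 2: the greedy sequence.} In the run of Step~1 the largest level is nonincreasing, so it is at least $y^+>y$ before each selection. The added arms therefore do not change the first $(J+1)k$ greedy actions. After these actions, the first $k$ arms have levels at most $y^-<y$, so the arms $k+1,\dots,n$ are selected next. By Lemma~\ref{lem:revisit}, all $n$ arms are then selected in cyclic order. Thus $\pi^g$ consists of $J$ copies of $\langle1,\dots,k\rangle$ followed by $J$ copies of $\langle1,\dots,n\rangle$.

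Let $t_1<\dots<t_{2J}$ be the times at which arm $1$ is selected. Arm $2$ is selected at the times $t_\ell+1$. We have $\sum_\ell(t_\ell-1)=J^2k+(k+n)J(J-1)/2$, and hence
\begin{equation}\label{eq:times}
\sum_\ell(h-t_\ell)-\sum_\ell(t_\ell-1)=J^2(n-k)+J(k+n-2)\ge\frac{J^2n}3,\qquad\sum_\ell(h-t_\ell)\le4J^2n .
\end{equation}

\emph{Step 3: interchange arms $1$ and $2$.} Let $f_1(s)$ and $f_2(s)$ be the total losses of a process with prior $s$ that is measured at the times $t_\ell$ and $t_\ell+1$, respectively. Interchanging arms $1$ and $2$ throughout $\pi^g$ lowers the loss by $\int_x^{x'}(f_1'(s)-f_2'(s))\,ds$. We show that the integrand is positive.

Let $X_\ell(s)$ be the variance of the first of these processes just before its $\ell$-th measurement, and let $d_t(s)=\prod_{\ell:\,t_\ell\le t}(1+X_\ell(s))$. The second process behaves like the first, delayed by one step and started from $s+q$. By the chain rule,
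\[
f_1'(s)=\sum_{t=1}^hd_t(s)^{-2},\qquad f_2'(s)=1+\sum_{t=1}^{h-1}d_t(s+q)^{-2}.
\]
For $s\le2x+q$ we have $d_h(s)\le\exp(4JQ)$, so $d_h(s)^{-4}\ge1-16JQ\ge\frac{24}{25}$. Since $X_\ell'(s)=d_{t_\ell-1}(s)^{-2}$,
\[
-\frac{d}{ds}\,d_t(s)^{-2}=2\,d_t(s)^{-2}\sum_{\ell:\,t_\ell\le t}\frac{X'_\ell(s)}{1+X_\ell(s)}\ge\frac{48}{25}\,\big|\{\ell:t_\ell\le t\}\big| .
\]
Also $1-d_h(s)^{-2}\le2\sum_\ell X_\ell(s)\le2\sum_\ell\big(s+(t_\ell-1)q\big)$. For $s\le2x$, integrating the first bound from $s$ to $s+q$ and using Equation~\eqref{eq:times} gives
\[
\frac{f_1'(s)-f_2'(s)}2\ge\frac{24}{25}\,q\sum_\ell(h-t_\ell)-q\sum_\ell(t_\ell-1)-2Js\ge JQ\Big(\frac13-\frac4{25}-\frac16\Big)>0.\qedhere
\]
\end{proof}

\subsection{Extensions}
Theorem~\ref{th:greedy} carries over directly to two other objectives. We also indicate where the proof stops for more general models.

\paragraph{Discounting.} A loss with nonnegative, nonincreasing and summable weights on the time steps is a nonnegative combination of finite-horizon losses. The greedy policy minimizes all of these at once, so it minimizes the weighted loss. This includes geometric discounting over an infinite horizon. For that objective the Whittle index is nondecreasing in the variance \cite{dance}, so the greedy policy is a Whittle index policy that is exactly optimal under the condition of Theorem~\ref{th:greedy}.

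\paragraph{Prediction error.} If the agent is charged for predicting the next state, its loss is $\sum_t\sum_ax_{a,t+1}=rL(\pi)+nqh$. The optimal policies are unchanged.

\paragraph{Several sensors and explosive processes.} With several measurements per step, some arms may be selected many times between two selections of another, so the proof of Lemma~\ref{lem:revisit} does not apply. For $r>1$, the estimates in both cases of Lemma~\ref{lem:exchange} would have to be replaced. We prove nothing for either model.

\section{Discussion and Future Work}
For three or more identical random walks, the greedy policy is not optimal from every prior. For random walks and stable processes alike, it is optimal at every horizon once the priors reach the threshold $\xi$, and from any admissible prior some optimal policy is greedy after a bounded initial period. The exchange argument of the static problem thus survives drift, provided that the exchange is chosen according to the marginal costs of the two arms involved.

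We have shown the threshold to be tight up to a constant only for random walks with small $nq$. Its best value when $nq$ is large remains open, as does the optimality of round robin from equal priors below the threshold. The most natural next step is the problem with several sensors, which is the form in which Whittle posed it.

\end{document}
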